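# Balancing Equilibria & Social Optimality: The Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the MESOB framework of Guo, Li, Nabi, Salhab and Zhang, this paper asks how much welfare a computationally bounded planner can secure in a mean-field game under a budget on exploitability. We settle the question for Lasry–Lions monotone games with concave welfare, where Nash equilibria and social optima are both computable in polynomial time. The answer is exactly one half of the optimum. An equilibrium of the game with a welfare floor attains this ratio within the budget, and any larger ratio is NP-hard to attain, already in two-period crowd-aversion games. If the planner may spend $\kappa$ times the budget, the threshold is $\kappa/(1+\kappa)$. Public randomization raises it to $\kappa(1-e^{-1/\kappa})$ in potential games and does not raise it in general monotone games. The same thresholds govern budgeted subsidy design. As a complement, we solve a continuous version of the second-price bid recommendation problem in closed form.

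## 1 Introduction

A platform that advises a large population wants two things from its advice. The advice should serve the market as a whole, and individuals should gain little by ignoring it. Bid recommendation in online advertising is one example, and route guidance is another. The two aims usually conflict, so the platform must trade one against the other.

Guo et al. (2023) formalize this trade-off as MESOB, the problem of maximizing welfare while minimizing exploitability in a mean-field game. They reformulate a weighted sum of the two objectives as a smooth program, MESOB-OMO. Its near-optimal solutions are approximately Pareto efficient. However, the program is nonconvex, and the guarantee presupposes a near-global minimizer. This leaves open which parts of the Pareto frontier a planner can actually reach.

In unrestricted mean-field games, finding even one equilibrium is PPAD-hard (Yardim et al., 2024). We therefore study monotone games with concave welfare, the standard setting in which each objective alone is tractable. Any difficulty that remains comes from balancing them.

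**Contributions.** We determine the approximability of MESOB in this setting. The table gives the best fraction of the optimal welfare that a polynomial-time algorithm can guarantee within a given exploitability budget, unless P = NP.

| Class of games | One policy | Public lottery over policies |
|---|---|---|
| Crowd-aversion, or monotone potential | $1/2$ | $1-1/e$ |
| Monotone | $1/2$ | $1/2$ |

First, we attain every entry using equilibria of a modified monotone game (Theorem 1). Second, we prove matching NP-hardness (Theorem 2). The bounds continue to match when the budget is scaled by any fixed factor. For the weighted objective behind MESOB-OMO, the optimal additive errors are $1/2$ in monotone games and $1/e$ in potential games (Corollary 3). With only a reward simulator, beating $1/2$ takes exponentially many queries (Theorem 4). Finally, we apply the results to subsidies in ad markets and treat the second-price game separately (§3).

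**Related work.** Equilibria of monotone mean-field games (Lasry and Lions, 2007) can be computed through occupation measures (Hu and Zhang, 2024; Aydın et al., 2026). Ellipsoid methods solve monotone variational inequalities to high accuracy (Nemirovski et al., 2010; Anagnostides et al., 2025). Work on equilibrium selection, such as Samadi and Yousefian (2023), competes with the best *exact* equilibrium, which is one endpoint of the frontier.

For the interior of the frontier, the closest algorithm is that of Liu et al. (2026). They compute an exploitability–welfare frontier over correlated strategies of finite games, using a method that is exponential in a treewidth parameter. Czumaj et al. (2015) and Cheng and Jiang (2026) bound the welfare of approximate equilibria in bimatrix and routing games. Ferguson et al. (2021) bound the price of anarchy under limited subsidies. Paccagnan and Gairing (2021) show that taxes, with no budget, achieve the optimal approximation in atomic congestion games. We know of no earlier approximation threshold for the frontier of a monotone game.

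Several ingredients come from earlier work. Adding a multiple of the marginal welfare to the rewards is the idea behind interpolated traffic assignment (Jalota et al., 2021) and interpolated mean-field games (Carmona et al., 2023). Equilibria under a shared constraint go back to Rosen (1965). What is new is that this construction approximates the frontier of every monotone game, with the best possible ratio. The link between regret and payments is in the spirit of Monderer and Tennenholtz (2004). The constants $1/2$ and $1-1/e$ also occur in budget-feasible procurement (Anari et al., 2014), where the obstacle is private information. Our lottery uses a density familiar from Syrgkanis and Tardos (2013), and our reductions use the collision norm of Dinur and Steurer (2014).

## 2 Problem formulation and solutions

### 2.1 Problem formulation

**Agent dynamics.** There are finitely many states and actions, times $t=0,\dots,T$, and an initial distribution $\mu_0$. As is usual for monotone games, the transitions $P_t(s'|s,a)$ do not depend on the population. A Markov policy induces an occupation measure $d=(d_t(s,a))$ in the polytope

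$$
\mathcal D=\Big\{d\ge0:\ \sum_a d_0(s,a)=\mu_0(s),\quad \sum_a d_{t+1}(s',a)=\sum_{s,a}P_t(s'|s,a)\,d_t(s,a)\Big\}.
$$

Conversely, every $d\in\mathcal D$ is induced by the policy obtained by normalizing it. We therefore call the points of $\mathcal D$ policies.

**Agent rewards and exploitability.** Let $r(d)$ be the vector of rewards $r_t(s,a,d_t)$. The exploitability of $d$ is

$$
\mathrm{Expl}(d)=\max_{y\in\mathcal D}\ \langle r(d),\,y-d\rangle .
$$

It is computable by dynamic programming, and we call $d$ an equilibrium when it vanishes. The planner has a welfare function $V$.

**Assumption 1.** The map $r$ is Lipschitz and monotone, meaning $\langle r(d)-r(d'),d-d'\rangle\le0$ on $\mathcal D$. The welfare $V:\mathcal D\to[0,1]$ is concave with Lipschitz gradient. The data $\mu_0,P_t$ are rational, and $r,V,\nabla V$ can be evaluated at rational points in polynomial time. Bounds on their norms and Lipschitz constants are given in binary.

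The game is *potential* if $r=\nabla\Phi$ for a function $\Phi$, which is then concave. A special case is a *crowd-aversion* game, in which

$$
r_t(s,a,d_t)=b_t(s,a)-f_{t,s}\Big(\sum_{a'}d_t(s,a')\Big)
$$

with each $f_{t,s}$ nondecreasing. The welfare is *utilitarian* if $V(d)=\langle r(d),d\rangle$.

**The planner's problem.** The MESOB frontier is

$$
W(\epsilon)=\max\{V(d):d\in\mathcal D,\ \mathrm{Expl}(d)\le\epsilon\}.
$$

A *lottery* is a finitely supported random policy $y$ whose realization is announced to everyone. Let $\overline W(\epsilon)$ be the supremum of $\mathbb E\,V(y)$ over lotteries with $\mathbb E\,\mathrm{Expl}(y)\le\epsilon$. Thus $\overline W\ge W$. The weighted objective of Guo et al. (2023, equation (6)) is, after rescaling,

$$
\operatorname*{maximize}_{d\in\mathcal D}\quad V(d)-\lambda\,\mathrm{Expl}(d),\qquad\lambda>0. \tag{1}
$$

### 2.2 Floor equilibria and the approximation threshold

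Exploitability is not convex in general, and we do not minimize it. We instead fix a welfare floor $c\in[0,1]$ and reward agents for their marginal contribution whenever welfare falls below it.

**Definition 2.1.** Let $R\ge1$ bound $|\langle r(d),y-d\rangle|$ on $\mathcal D\times\mathcal D$, and let $h,\eta\in(0,1]$. Put

$$
p(d)=\frac{2R}{h^2}\big(c-V(d)\big)_+,\qquad r^c(d)=r(d)+p(d)\nabla V(d).
$$

An *$(h,\eta)$-floor equilibrium at level $c$* is a policy $d^c$ with $\langle r^c(d^c),y-d^c\rangle\le\eta$ for all $y\in\mathcal D$.

The modified game is again monotone, so floor equilibria can be computed efficiently. Our algorithm bisects on $c$ to find a high floor whose equilibrium, evaluated in the original game, meets the budget. To state its guarantee, define

$$
\alpha(\kappa)=\frac{\kappa}{1+\kappa},\qquad \beta(\kappa)=\kappa\big(1-e^{-1/\kappa}\big).
$$

**Theorem 1.** *Suppose that Assumption 1 holds. Let rational $\epsilon,\kappa>0$ and $\delta\in(0,1)$ be given.*

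1. *In time polynomial in the input size and $\log(1/\delta)$, one can compute a policy $d$ with*
$$\mathrm{Expl}(d)\le\kappa\epsilon,\qquad V(d)\ge\alpha(\kappa)\,\overline W(\epsilon)-\delta .$$
2. *If the game is potential, then in time polynomial in the input size and $1/\delta$, one can compute a lottery $d$ with*
$$\mathbb E\,\mathrm{Expl}(d)\le\kappa\epsilon,\qquad \mathbb E\,V(d)\ge\beta(\kappa)\,\overline W(\epsilon)-\delta .$$

At $\kappa=1$ the budget is respected, and the ratios are $1/2$ and $1-1/e$. They do not depend on the horizon, the numbers of states and actions, or the Lipschitz constants. The next theorem shows that neither curve can be improved at any point.

**Theorem 2.** *Fix $\kappa,\delta>0$. Given $\epsilon>0$ and a game that satisfies Assumption 1 with utilitarian welfare, it is NP-hard to distinguish $W(\epsilon)\ge1-\delta$ from each of the following:*

1. *$W(\kappa\epsilon)\le\alpha(\kappa)+\delta$, among crowd-aversion games with $T=1$;*
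2. *$\overline W(\kappa\epsilon)\le\beta(\kappa)+\delta$, among crowd-aversion games with $T=1$;*
3. *$\overline W(\kappa\epsilon)\le\alpha(\kappa)+\delta$, among monotone games with $T=0$.*

The same arguments determine how well the weighted problem can be solved.

**Corollary 3.** *Under Assumption 1 and for every fixed $\delta>0$, problem (1) can be solved in polynomial time to additive error $1/2+\delta$. In potential games it can be solved to additive error $1/e+\delta$. Achieving $1/2-\delta$ and $1/e-\delta$, respectively, is NP-hard.*

When rewards are available only through a simulator, no complexity assumption is needed.

**Theorem 4.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. For every $N$ there is a distribution over monotone games with $T=0$, $N+1$ states, $O_\delta(1)$ actions, a known linear welfare and $W(1/2)=1$. Any randomized algorithm that evaluates $r$ at no more than $e^{c_\delta N}$ policies returns, with probability at least $1-2e^{-c_\delta N}$, a policy $d$ with*

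$$
V(d)\le\alpha\big(2\,\mathrm{Expl}(d)\big)+\delta .
$$

**Remark 1.** The hardness needs nonlinear rewards. If $r$ is affine and monotone, then exploitability is convex (cf. Aghassi et al., 2006), and $W(\epsilon)$ is the value of a convex program.

**Remark 2.** The proof of Theorem 1 uses the budget of the benchmark lottery $y$ only through the inequalities $\mathbb E\langle r(y),d-y\rangle\le\epsilon$ for each fixed $d\in\mathcal D$. The guarantees therefore also hold against the best $\epsilon$-coarse correlated equilibrium.

## 3 Case study: bidding in ad markets

### 3.1 Subsidies for advertisers

Suppose that an advertiser in state $s$ who takes action $a$ buys $x_j(s,a)$ clicks on keyword $j$. Her reward is a private value minus her payments. If each keyword's price per click is a nondecreasing Lipschitz function of total demand, the game is monotone and potential.

The platform may support its recommendation with credits. A *subsidy* is a vector $z\ge0$ added to the rewards. It *implements* $d$ if $d$ is an equilibrium of the subsidized game, and its cost is then $\langle z,d\rangle$.

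**Proposition 5.** *The least cost of a subsidy that implements $d$ is $\mathrm{Expl}(d)$, and such a subsidy is computable by dynamic programming.*

This is the duality underlying MF-OMO (Guo et al., 2022), with its slack variable read as a payment. It shows that $W(\epsilon)$ is the best welfare implementable with a budget $\epsilon$. Theorems 1 and 2 thus give the exact approximation thresholds for budgeted subsidy design, under the convention that the planner selects the equilibrium.

When $V(d)=\langle b,d\rangle$ with $b\ge0$, as for the number of relevant clicks, the solution is simple. A floor equilibrium is supported, up to $\eta$, by the subsidy $pb$ with $p=p(d^c)$. This pays every advertiser the same commission per unit of welfare. Its cost is at most $pc$, which is the quantity that our analysis bounds. Unless P = NP, no efficiently computable subsidy has a better worst-case ratio than a flat commission.

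### 3.2 Bid recommendations in second-price auctions

The second-price game of Guo et al. (2023) need not be monotone, so Theorem 1 does not cover it. Its continuous version can be solved directly.

Each of $n\ge2$ bidders has an independent value $x\in[0,1]$, equal to a common value per click times her click-through rate. The distribution function $F$ is continuous and strictly increasing on $[0,1]$, with $F(0)=0$. A policy assigns to each value a possibly random score, which is the bid times the click-through rate. Scores are nonnegative and have finite mean. The highest score wins, with uniform tie-breaking, and the winner's expected payment is the second-highest score. Let $\mathrm{Rev}$ be the expected revenue and $\mathrm{Val}$ the winner's expected value, which is proportional to both clicks and sales.

**Proposition 6.** *For $\omega>1$, let $\pi_\omega$ recommend the score*

$$
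F^{-1}\Big(1-\frac{1-F(x)}{\omega}\Big).
$$

*Among all policies with exploitability at most $\mathrm{Expl}(\pi_\omega)$, the policy $\pi_\omega$ maximizes $\mathrm{Rev}$ and $\mathrm{Val}$ simultaneously.*

These policies therefore lie on the frontier for every welfare that increases in revenue, clicks and sales. The family does not depend on the number of bidders.

## 4 Conclusions

In monotone mean-field games, equilibrium and social optimality are each tractable, while their balance has approximation threshold one half. The threshold is attained by imposing a welfare floor and letting the population equilibrate. Randomizing the floor is optimal for potential games.

Our guarantees are for the mean-field model. They require population-independent transitions and a nonnegative concave welfare. The lower bounds concern worst cases, and Remark 1 and Proposition 6 show that special structure can permit exact solutions.

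# Appendix

## A From welfare floors to exploitability bounds

We use the following result of Anagnostides et al. (2025, Theorem 1.5). Let $\mathcal X$ be a compact convex set with a separation oracle, lying between the unit ball and a ball of radius polynomial in the dimension. Let $F$ be an $L$-Lipschitz map on $\mathcal X$, bounded by $B$ and computable in polynomial time. Suppose that some $x^*\in\mathcal X$ satisfies $\langle F(x),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. Then one can find $x\in\mathcal X$ with $\langle F(x),x'-x\rangle\ge-\eta$ for all $x'\in\mathcal X$, in time polynomial in the dimension, $\log(B/\eta)$ and $\log L$.

**Lemma 7.** *An $(h,\eta)$-floor equilibrium at a rational level $c$ is computable in time polynomial in the input size, $\log(1/h)$ and $\log(1/\eta)$.*

*Proof.* The term $p\nabla V$ is the gradient of the concave function $-Rh^{-2}(c-V)_+^2$, so $r^c$ is monotone. Its norm and Lipschitz constant have bounds of polynomial bit length. By Brouwer's theorem it has an exact equilibrium $d^*$, and monotonicity gives

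$$
\langle r^c(d),d-d^*\rangle\le\langle r^c(d^*),d-d^*\rangle\le0\qquad\text{for all }d\in\mathcal D .
$$

A rational affine change of coordinates on the affine hull of $\mathcal D$ puts this polytope in the required position, and it is computable in polynomial time (Grötschel et al., 1993). Transform $r^c$ by the adjoint map. This preserves all the inner products above and changes the bounds by factors of polynomial bit length. Now apply the cited result to $-r^c$. ∎

**Lemma 8.** *Let $d^c$ be an $(h,\eta)$-floor equilibrium at level $c$, and let $p=p(d^c)$. Then:*

- *(a) $\langle r(d^c),y-d^c\rangle\le\eta+p\,(c-V(y))$ for every $y\in\mathcal D$;*
- *(b) $V(d^c)\ge c-h$ if $c\le\max_{\mathcal D}V$;*
- *(c) $\mathrm{Expl}(d^c)\le\eta+pc$;*
- *(d) $p\,(\overline W(\epsilon)-c)\le\epsilon+\eta$ for every $\epsilon>0$.*

*Proof.* By the definition and the concavity of $V$,

$$
\langle r(d^c),y-d^c\rangle+p\,\big(V(y)-V(d^c)\big)\le\eta\qquad\text{for all }y\in\mathcal D. \tag{2}
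$$

If $p>0$ then $V(d^c)<c$. Hence $pV(d^c)\le pc$, and (a) follows.

For (b), take $y$ with $V(y)\ge c$ in (2). This gives $2Rh^{-2}(c-V(d^c))_+^2\le\eta+R\le2R$. Part (c) follows from (a) and $V\ge0$.

For (d), combine (a) with monotonicity:

$$
p\,(V(y)-c)\le\eta+\langle r(d^c),d^c-y\rangle\le\eta+\langle r(y),d^c-y\rangle\le\eta+\mathrm{Expl}(y).
$$

Take the expectation over a lottery $y$ with budget $\epsilon$, and then the supremum over such lotteries. ∎

## B Construction of the hard games

Both constructions have *labelers*, who choose labels, and *commuters*, who lower welfare by entering the market. If the labelers coordinate perfectly, entry becomes unattractive. Otherwise the planner must tolerate the commuters' regret or let many of them enter.

For convenience, state sets may depend on time and action sets on the state. Duplicating states and actions removes this dependence.

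### B.1 Label Cover

An instance consists of a biregular bipartite graph on $U\cup J$, alphabets $\Sigma$ and $[q]$, and a map $\varphi_{ij}:\Sigma\to[q]$ for each edge $ij$. Labels $a$ at $i$ and $b$ at $j$ satisfy the edge if $\varphi_{ij}(a)=b$. For every $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish the following cases (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

- **YES:** some labeling satisfies all edges.
- **NO:** every labeling satisfies at most a fraction $\gamma$ of the edges.

For a randomized labeling $\sigma\in\Delta(\Sigma)^U$, define

$$
u_{jb}=\mathbb E_{i\sim j}\sum_{a:\,\varphi_{ij}(a)=b}\sigma_i(a),\qquad \|u\|^2=\mathbb E_j\sum_bu_{jb}^2 ,
$$

where the averages over neighbors and vertices are uniform. Each $u_j$ is a probability vector. In the YES case, some $\sigma$ makes every $u_j$ a coordinate vector. In the NO case, every $\sigma$ has

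$$
\|u\|^2\le\mathbb E_j\max_bu_{jb}\le\gamma. \tag{3}
$$

Indeed, the middle term is the expected fraction of satisfied edges when $U$ is labeled by $\sigma$ and each $j$ takes a maximizing $b$.

### B.2 A crowd-aversion game

**Lemma 9.** *Fix a rational $\tau\in(0,1/8]$ and a step function*

$$
g(x)=\sum_{k=1}^mg_k\mathbf 1[x\ge\theta_k],\qquad \int_0^1g\le1,
$$

*with rational $g_k>0$ and $\theta_k\in[0,1)$. There are a constant $\epsilon>0$ and a polynomial-time map from Label Cover with $\gamma=\tau^3$ to crowd-aversion games with $T=1$, satisfying Assumption 1 with utilitarian welfare, such that the following holds. In the YES case, $W(\epsilon)\ge1-2\tau$. In the NO case, every policy satisfies*

$$
\mathrm{Expl}(d)/\epsilon\ \ge\ (1-\tau)\,x\,g(x)-\tau,\qquad\text{where }x=V(d)-3\tau. \tag{4}
$$

*Proof.* Put $w_k=g_k(1-\theta_k)$, so that $\sum_kw_k\le1$, and put $Q=\tau+q\sum_k(1-\theta_k)^{-1}$. The small rational constant $\epsilon$ is chosen below.

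**Dynamics.** The states at time 1 are the *sites* $(k,j,b)\in[m]\times J\times[q]$, a *plaza*, and a cost-free state. Only the action at time 0 matters. There are three kinds of agents.

- For each $k$, labelers of total mass $\epsilon$ start uniformly in the states $(k,i)$, $i\in U$. A labeler chooses $a\in\Sigma$ and moves to $(k,j,\varphi_{ij}(a))$ for a uniformly random neighbor $j$.
- Commuters of mass $Q\epsilon$ start in a common state and choose a set $I\subseteq[m]$. For each $k\in I$, a commuter moves with probability $q/(Q(1-\theta_k))$ to a uniformly random site with first coordinate $k$. If $I\ne\emptyset$, she moves to the plaza with probability $\tau/Q$. The remaining probability leads to the cost-free state.
- Residents of mass $\rho=1-(m+Q)\epsilon$ have no choice and move to the plaza.

Let $u^k$ be the vector induced by the $k$-th group of labelers. Let $v$ be the fraction of commuters with $I\neq\emptyset$, and let $v_k\le v$ be the fraction with $k\in I$. The plaza has mass $\rho+\tau\epsilon v$. By biregularity, site $(k,j,b)$ has mass $\epsilon\,\ell^k_{jb}/|J|$, where

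$$
\ell^k_{jb}=u^k_{jb}+\frac{v_k}{1-\theta_k}.
$$

**Rewards.** At time 0 everyone receives $1-\tau$, and a commuter receives an additional $\sum_{k\in I}g_k/Q$. At time 1, an agent at site $(k,j,b)$ pays $w_k\psi(\ell^k_{jb})$, where

$$
\psi(\ell)=(\ell-1+\tau)_+^2/\tau^2 .
$$

An agent at the plaza pays $(1-2\tau)(\mu-\rho)/(\tau\epsilon)$ when its mass is $\mu$. This equals $(1-2\tau)v$.

Each cost $f$ is a nondecreasing function of the local mass, so this is a crowd-aversion game. Moreover, each $\mu f(\mu)$ is convex on $[0,1]$ with Lipschitz derivative. The utilitarian welfare $V$ is therefore concave with Lipschitz gradient. All constants have polynomial bit length.

Individual rewards and costs are bounded independently of $\epsilon$ and of the graph, and nonresidents have mass $(m+Q)\epsilon$. We can thus fix $\epsilon$ so that $\rho>0$ and $|V-(1-\tau-(1-2\tau)v)|\le\tau$ for all policies. Then

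$$
0\le V\le1,\qquad |V-(1-v)|\le2\tau. \tag{5}
$$

Finally, let $\Psi_k=\mathbb E_j\sum_b\psi(\ell^k_{jb})$. A commuter who switches from $\emptyset$ to $I\ne\emptyset$ gains

$$
\frac1Q\Big[\sum_{k\in I}g_k(1-\Psi_k)-\tau(1-2\tau)v\Big]. \tag{6}
$$

**The YES case.** Let all labelers follow a satisfying labeling, and let all commuters choose $\emptyset$. For each $k$ and $j$, one site has $\ell^k_{jb}=1$ and the others have $\ell^k_{jb}=0$. Thus $\Psi_k=1$ and $v=0$, so commuters have no regret by (6). A labeler in group $k$ pays $w_k$, and site costs are nonnegative. Hence $\mathrm{Expl}\le\epsilon\sum_kw_k\le\epsilon$, while $V\ge1-2\tau$ by (5).

**The NO case.** Take any policy, and let $I=\{k:\theta_k\le x\}$. If $I$ is empty, then $g(x)=0$ and (4) is trivial. Otherwise, (5) gives $x\le1-v-\tau$, so every $k\in I$ has

$$
v_k\le v\le1-\theta_k-\tau\le(1-\tau)(1-\theta_k).
$$

It follows that $\psi(\ell^k_{jb})\le(u^k_{jb})^2/\tau^2$, and (3) gives $\Psi_k\le\tau$. The commuters who choose $\emptyset$ have mass $(1-v)Q\epsilon$. Their deviation to $I$ shows, by (6), that

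$$
\mathrm{Expl}(d)/\epsilon\ge(1-v)\big[(1-\tau)g(x)-\tau\big]\ge(1-\tau)\,x\,g(x)-\tau .\qquad∎
$$

### B.3 A static monotone game

Fix finite sets $U,\Sigma$ and $\tau\in(0,1/8]$. Write $[\sigma,\sigma']=\mathbb E_{i\in U}\sum_a\sigma_i(a)\sigma'_i(a)$. Suppose that $C(\sigma)\in\mathbb R_{\ge0}^{U\times\Sigma}$ and $\zeta(\sigma)\in\mathbb R$ are Lipschitz on $\Delta(\Sigma)^U$ and satisfy

$$
[C(\sigma)-C(\sigma'),\,\sigma-\sigma']\ge\big(\zeta(\sigma)-\zeta(\sigma')\big)^2. \tag{7}
$$

Define a game with $T=0$ as follows. Half of the agents are labelers, spread uniformly over $U$. When they play $\sigma$, label $a$ at state $i$ costs $C_{ia}(\sigma)$. The other half are commuters, of whom a fraction $v$ enter. Staying out earns $0$, and entering earns $\zeta(\sigma)^2/(v+\tau)$. The welfare is $V=1-v$.

**Lemma 10.** *This game is monotone. Moreover:*

- *(a) if some $\sigma$ has $\zeta(\sigma)=0$ and $[C(\sigma),\sigma]\le1$, then $W(1/2)=1$;*
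- *(b) every policy with $\zeta(\sigma)\ge1-2\tau$ has $V\le\alpha(2\,\mathrm{Expl})+10\tau$.*

*Proof.* For two policies, write $\zeta,\zeta'$ for their values of $\zeta$, and put $w=v+\tau$ and $w'=v'+\tau$. By (7),

$$
\begin{aligned}
-2\langle r(d)-r(d'),d-d'\rangle&\ge(\zeta-\zeta')^2-\Big(\frac{\zeta^2}{w}-\frac{\zeta'^2}{w'}\Big)(w-w')\\
&=\Big(\zeta\sqrt{w'/w}-\zeta'\sqrt{w/w'}\Big)^2\ge0 .
\end{aligned}
$$

This proves monotonicity.

For (a), play the given $\sigma$ with $v=0$. Commuters have no regret. The labelers' total regret is at most their total cost, which is at most $1/2$.

For (b), put $x=2\,\mathrm{Expl}$. The regret of the commuters who stay out gives $x\ge V\zeta^2/(1+\tau-V)$. Since $\zeta^2\ge1-4\tau$,

$$
V\le\frac{(1+\tau)x}{x+1-4\tau}\le\frac{1+\tau}{1-4\tau}\,\alpha(x)\le\alpha(x)+10\tau .\qquad∎
$$

## C Technical proofs

### C.1 Proof of Theorem 1

**Proof of the first claim.** Put $h=\delta/3$, $\eta=\min\{1,h\epsilon,\kappa\epsilon\}$ and $w=\overline W(\epsilon)$. To test a level $c$, compute an $(h,\eta)$-floor equilibrium $d^c$. Accept $c$ if $\mathrm{Expl}(d^c)\le\kappa\epsilon$ and $V(d^c)\ge c-h$. Level $0$ is accepted, by Lemma 8(c).

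We claim that every level $c\le\alpha(\kappa)w-h$ is accepted. Lemma 8(b) gives the welfare condition. Lemma 8(c,d) and $w\le1$ give

$$
\mathrm{Expl}(d^c)\le\eta+\frac{c(\epsilon+\eta)}{w-c}=\frac{c\epsilon+\eta w}{w-c}\le\frac{c+h}{w-c}\,\epsilon\le\kappa\epsilon .
$$

The last step uses $\kappa(w-c)-c=(1+\kappa)(\alpha(\kappa)w-c)\ge h$.

Start with $[c_-,c_+]=[0,1]$. Test the midpoint, and let it replace $c_-$ if it is accepted and $c_+$ otherwise. Throughout, $c_-$ has been accepted and $c_+>\alpha(\kappa)w-h$. Stop when $c_+-c_-\le h$ and return $d^{c_-}$. It meets the budget, and its welfare is at least $c_+-2h\ge\alpha(\kappa)w-\delta$. There are $O(\log(1/h))$ tests, so Lemma 7 gives the running time.

**Proof of the second claim.** Put $h=1/\lceil6/\delta\rceil$ and $\eta=\min\{1,h^2\epsilon,h\kappa\epsilon\}$. For $k=0,\dots,1/h$, compute an $(h^2,\eta)$-floor equilibrium $d^{(k)}$ at level $kh$, with multiplier $p_k=p(d^{(k)})$. Return the best lottery over these policies with expected exploitability at most $\kappa\epsilon$. This is a linear program, so it remains to exhibit a good feasible solution.

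Fix a lottery $y$ with $\mathbb E\,\mathrm{Expl}(y)\le\epsilon$. Put $w=\mathbb E\,V(y)$ and $N=\lfloor w/h\rfloor$. If $N=0$, then $d^{(0)}$ suffices. Otherwise let $\Phi_k=\Phi(d^{(k)})$ for $k<N$, and let $\Phi_N=\mathbb E\,\Phi(y)$. The concavity of $\Phi$ and Lemma 8(a) give

$$
\Phi(y')-\Phi_k\le\eta+p_k\big(kh-V(y')\big)\qquad(k<N,\ y'\in\mathcal D).
$$

For $k<N-1$, take $y'=d^{(k+1)}$, whose welfare is at least $(k+1)h-h^2$ by Lemma 8(b). For $k=N-1$, take $y'=y$ and average. In both cases,

$$
(h-h^2)\,p_k\le\eta+\Phi_k-\Phi_{k+1}.
$$

Concavity also gives $\Phi_0-\Phi_N\le\mathbb E\langle r(y),d^{(0)}-y\rangle\le\epsilon$. Summing over $k$ and using $N\eta\le h\epsilon$, we obtain

$$
h\sum_{k<N}p_k\le\frac{1+h}{1-h}\,\epsilon. \tag{8}
$$

Draw $c$ from the probability density $\kappa/c$ on $[e^{-1/\kappa}Nh,\,Nh)$, and play $d^{(\lfloor c/h\rfloor)}$. Since $\mathbb E\,c=\beta(\kappa)Nh$ and $\beta(\kappa)\le1$, the expected welfare is at least $\beta(\kappa)w-3h$. By Lemma 8(c) and (8), the expected exploitability is at most

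$$
\eta+\kappa\int_0^{Nh}p_{\lfloor c/h\rfloor}\,dc\le\eta+\frac{1+h}{1-h}\,\kappa\epsilon .
$$

Finally, with probability $3h$, replace the outcome by $d^{(0)}$, whose exploitability is at most $\eta$. Because $(1-3h)(1+h)\le(1-h)^2$, the expected exploitability becomes at most $\eta+(1-h)\kappa\epsilon\le\kappa\epsilon$. The expected welfare remains at least $\beta(\kappa)w-6h\ge\beta(\kappa)w-\delta$. Taking the supremum over $y$ completes the proof. ∎

### C.2 Proof of Theorem 2

Throughout, $\tau\le\min\{1/8,\delta/10\}$ is a positive rational.

**Proof of the first claim.** Choose a rational $\theta<1$ with $\alpha(\kappa)<\theta<\alpha(\kappa)+\delta/2$. Then $\theta/(1-\theta)>\kappa$, so we can take $\tau$ small enough that

$$
(1-\tau)\frac{\theta}{1-\theta}-\tau>\kappa .
$$

Apply Lemma 9 with $g(x)=\mathbf 1[x\ge\theta]/(1-\theta)$. In the YES case, $W(\epsilon)\ge1-\delta$. In the NO case, (4) shows that $V(d)\ge\theta+3\tau$ forces $\mathrm{Expl}(d)>\kappa\epsilon$. Hence $W(\kappa\epsilon)\le\theta+3\tau\le\alpha(\kappa)+\delta$.

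**Proof of the second claim.** Put

$$
c_0=e^{-1/\kappa},\qquad \lambda_0=\int_{c_0}^1\Big(1-\frac{c_0}{x}\Big)dx=1-c_0-\frac{c_0}{\kappa}\in(0,1).
$$

Let $g^*(x)=(1-c_0/x)/\lambda_0$ for $x\ge c_0$, and let $g^*(x)=0$ otherwise. This function is continuous and nondecreasing, with integral $1$ on $[0,1]$. Apply Lemma 9 with a rational nondecreasing step function $g\ge0$ such that $g^*-\tau\le g\le g^*$ on $[0,1]$.

The YES case is as before. In the NO case, let $x=V(d)-3\tau$. If $x\ge c_0$, then (4) gives

$$
\lambda_0\,\mathrm{Expl}(d)/\epsilon\ge(1-\tau)(x-c_0-\tau)-\tau\ge x-c_0-3\tau .
$$

The same bound is trivial if $x<c_0$. Thus every policy satisfies

$$
V(d)-\lambda_0\,\mathrm{Expl}(d)/\epsilon\le c_0+6\tau. \tag{9}
$$

Averaging over a lottery yields $\overline W(\kappa\epsilon)\le c_0+\kappa\lambda_0+6\tau=\beta(\kappa)+6\tau$.

**Proof of the third claim.** By the Weierstrass theorem, there is an odd polynomial $P$ with rational coefficients such that $|P|\le1$ on $[0,1]$ and $\int_0^1P\ge1-\tau$. Then $\chi(x)=\int_x^1P$ is an even polynomial. It is 1-Lipschitz on $[0,1]$, with $\chi(1)=0$ and $\chi(0)\ge1-\tau$.

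Given a Label Cover instance with $\gamma=\tau^2$, use the game of §B.3 with $\epsilon=1/2$ and

$$
C_{ia}(\sigma)=\mathbb E_{j\sim i}\,u_{j,\varphi_{ij}(a)},\qquad \zeta(\sigma)=\chi(\|u\|).
$$

Since $\chi$ is even, both are polynomials in $\sigma$. By biregularity, $[C(\sigma),\sigma']=\mathbb E_j\sum_bu_{jb}u'_{jb}$. The left side of (7) is therefore $\|u-u'\|^2$, and (7) holds because $\chi$ is 1-Lipschitz. So Assumption 1 holds.

In the YES case, some $\sigma$ has $\|u\|=1$, and Lemma 10(a) gives $W(\epsilon)=1$. In the NO case, (3) gives $\|u\|\le\tau$, and hence $\zeta\ge1-2\tau$, for every policy. By Lemma 10(b),

$$
V(d)\le\alpha\big(\mathrm{Expl}(d)/\epsilon\big)+10\tau. \tag{10}
$$

As $\alpha$ is concave and increasing, Jensen's inequality gives $\overline W(\kappa\epsilon)\le\alpha(\kappa)+\delta$.

To make the welfare utilitarian, add the scalar $V(d)-\langle r(d),d\rangle$ to every reward. All policies have total mass one, so this changes neither monotonicity nor exploitability. ∎

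### C.3 Proof of Corollary 3

Let $d^*$ solve (1). An equilibrium has nonnegative objective value, so $\mathrm{Expl}(d^*)\le1/\lambda$. Run Theorem 1 with $\kappa=1$ for each budget $\epsilon=j\delta/\lambda$, $j=1,\dots,\lceil1/\delta\rceil$. Return the best policy found, including those in the supports of lotteries.

One of these budgets lies between $\mathrm{Expl}(d^*)$ and $\mathrm{Expl}(d^*)+\delta/\lambda$. The output therefore has objective value at least

$$
\varrho\,V(d^*)-\lambda\,\mathrm{Expl}(d^*)-2\delta,
$$

where $\varrho=1/2$ in general and $\varrho=1-1/e$ in potential games. Since $V\le1$, rescaling $\delta$ gives the upper bounds.

For hardness in monotone games, use the game behind (10) with $\lambda=1/2$. The optimum is at least $3/4$ in the YES case. In the NO case it is at most $\max_{x\ge0}(\alpha(x)-x/4)+10\tau=1/4+10\tau$.

For potential games, use the game behind (9) with $\kappa=1$, so that $\lambda_0=1-2/e$. Choose a rational $\lambda$ with $\lambda_0\le\lambda\epsilon\le\lambda_0+\tau$. The optimum is at least $2/e-3\tau$ in the YES case and at most $1/e+6\tau$ in the NO case.

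The objective can be evaluated in polynomial time, and $\tau$ can be arbitrarily small. Both lower bounds follow. ∎

### C.4 Proof of Theorem 4

Take a positive rational $\tau\le\min\{1/8,\delta/10\}$, $U=[N]$ and $|\Sigma|=\lceil2/\tau\rceil$. Draw a hidden labeling $\xi\in\Sigma^N$ uniformly. In the game of §B.3, put

$$
m(\sigma)=\mathbb E_i\,\sigma_i(\xi_i),\qquad H=(m-\tau)_+,\qquad C_{ia}=H\,\mathbf 1[a=\xi_i],\qquad \zeta=1-\tau-H .
$$

Condition (7) holds because $(H-H')(m-m')\ge(H-H')^2$. Lemma 10(a), applied to the labeling $\xi$, gives $W(1/2)=1$.

At any policy with $m(\sigma)\le\tau$, the rewards agree with those of the reference game with $C\equiv0$ and $\zeta\equiv1-\tau$. For fixed $\sigma$, the variables $\sigma_i(\xi_i)\in[0,1]$ are independent with means at most $\tau/2$. Hoeffding's inequality gives $\Pr[m(\sigma)>\tau]\le e^{-N\tau^2/2}$.

Put $c_\delta=\tau^2/4$. Fix the algorithm's random bits and run it on the reference game. Its queries and output form a list of at most $e^{c_\delta N}+1$ policies that does not depend on $\xi$. With probability at least $1-2e^{-c_\delta N}$, all of them have $m\le\tau$. On this event the algorithm behaves identically on the true game, and Lemma 10(b) applies to its output. ∎

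### C.5 Proof of Proposition 5

If $z\ge0$ implements $d$, then $\langle r(d),y-d\rangle\le\langle z,d-y\rangle\le\langle z,d\rangle$ for all $y\in\mathcal D$. So its cost is at least $\mathrm{Expl}(d)$.

Conversely, let $U_t$ and $Q_t$ be the optimal value and action-value functions for the fixed rewards $r(d)$. Set $z_t(s,a)=U_t(s)-Q_t(s,a)\ge0$. The flow constraints make the following sum telescope:

$$
\langle r(d)+z,\,y\rangle=\sum_s\mu_0(s)U_0(s)=\max_{y'\in\mathcal D}\langle r(d),y'\rangle\qquad\text{for every }y\in\mathcal D .
$$

Hence $z$ implements $d$, and taking $y=d$ shows that its cost is $\mathrm{Expl}(d)$. ∎

### C.6 Proof of Proposition 6

Let $G$ be the score distribution function of a policy, and extend $F$ by $1$ beyond $[0,1]$. Submitting one's value as the score is a best response, and it earns $\int_0^\infty(1-F)G^{n-1}$ on average. The policy itself earns $(\mathrm{Val}-\mathrm{Rev})/n$. Therefore

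$$
n\,\mathrm{Expl}=n\int_0^\infty(1-F)G^{n-1}+\mathrm{Rev}-\mathrm{Val},\qquad
\mathrm{Rev}=\int_0^\infty\big(1-nG^{n-1}+(n-1)G^n\big).
$$

With $\lambda=\omega/(\omega-1)$, this gives

$$
\mathrm{Rev}-\lambda n\,\mathrm{Expl}=\lambda\,\mathrm{Val}+\int_0^\infty K_z(G(z))\,dz, \tag{11}
$$

where

$$
K_z(g)=(1-\lambda)\big(1-ng^{n-1}+(n-1)g^n\big)-\lambda n\,(1-F(z))\,g^{n-1}.
$$

Its derivative is

$$
K_z'(g)=(\lambda-1)\,n(n-1)\,g^{n-2}\big[\,1-g-\omega(1-F(z))\,\big].
$$

So $K_z$ is maximized on $[0,1]$ at $g=(1-\omega(1-F(z)))_+$, which is exactly the score distribution of $\pi_\omega$.

The score under $\pi_\omega$ is strictly increasing in the value. The highest value therefore always wins, and $\pi_\omega$ maximizes $\mathrm{Val}$ over all policies. Thus $\pi_\omega$ maximizes both terms on the right side of (11). Any policy with no greater exploitability consequently has no greater revenue. ∎
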